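# On the Limits of Rate-of-Convergence Theory for Sequential Quadratic Programming at Degenerate Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential quadratic programming (SQP) with uniformly positive definite, bounded matrices and an exact penalty line search converges R-linearly under the Mangasarian-Fromovitz constraint qualification and second-order sufficiency at all multipliers. We show that, for rank-deficient programs without strict complementarity, this theorem cannot be refined into a test for the actual rate. For SQP with the exact Hessian, we construct a one-parameter family of polynomial programs in which the parameters that give Q-superlinear convergence form a non-Borel set. For rational data the property is $\Pi^1_1$-complete. For quadratic data of a fixed size, no algorithm can distinguish superlinear convergence from all nearby points from merely linear convergence on an open set. For SQP with the identity matrix, on an explicit class of quadratically constrained programs, the logarithm of the convergence factor can be computed within a factor of 2, and within no smaller factor.

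**Keywords:** Degenerate Nonlinear Program, Superlinear Convergence, Convergence Factor, Undecidability.

## 1 Introduction

Anitescu [1] proved that SQP with the $L^\infty$ penalty function converges R-linearly without linear independence of the active gradients and without strict complementarity. He assumed the Mangasarian-Fromovitz constraint qualification (MFCQ) and second-order sufficiency at every multiplier, and he weakened the latter to quadratic growth in [2]. These theorems do not say when convergence is faster than linear, or what the factor is when it is not.

At a regular solution both questions have simple answers. Exact Hessians give superlinear convergence, and a fixed matrix gives a factor equal to a spectral radius (see, for example, [6]). Fast convergence with exact Hessians persists if the multiplier is unique [5]. Otherwise a step can fail to be superlinear [15]. This prompted modified methods, one of which is superlinear under essentially the assumptions of [1]; see [16]. Slow convergence of the unmodified method is usually attributed to critical multipliers [9], but the assumptions of [1] exclude these. One might therefore hope for a condition on the data that decides the rate of the unmodified method.

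We prove three results that limit any such condition.

1. With exact Hessians, local Q-superlinear convergence is not a Borel property of the coefficients of a polynomial program, even if the multiplier set is a segment. For rational data it is $\Pi^1_1$-complete, which is as complex as its definition permits (Section 3).
2. With exact Hessians and quadratic data, it is undecidable whether convergence is superlinear from all nearby points or only linear on an open set (Section 4).
3. With the identity matrix, on a class of quadratically constrained programs, the convergence factor lies between $1-\sigma$ and $\sqrt{(1-\sigma)/2}$, where $\sigma$ is the second-order constant. It is undecidable whether the factor equals the lower bound or is close, on a logarithmic scale, to the upper bound (Section 5).

In all our examples the solution is known, the Hessians of the Lagrangian are close to the identity, and the line search accepts every unit step. Convergence is thus guaranteed, and only its speed is in question. The examples are large, have nonconvex constraints, and use both kinds of degeneracy allowed in [1].

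Several ingredients are borrowed. Coding stacks by points of a Cantor set goes back to Moore [12] and Siegelmann and Sontag [14]. Blondel, Bournez, Koiran, and Tsitsiklis [4] used Hooper's theorem [8] to prove that stability of saturated linear systems is undecidable, and [3] applies a refinement of that theorem to rectified systems. The link between recurrence and $\Pi^1_1$-completeness is taken from Harel [7]. In those works the dynamics can be designed rather freely. Here they must come from symmetric Hessians and from multipliers selected by the subproblem, and they must be controlled for every nearby starting point.

### 1.1 Background and Assumptions

For the problem of minimizing $f(X)$ subject to $g(X)\le0$, the SQP direction solves
$$\text{minimize } \nabla f(X)^Td+\tfrac12d^THd\quad\text{subject to } g(X)+\nabla g(X)^Td\le0. \tag{1}$$
In *exact-Hessian SQP*, $H$ is the Hessian of the Lagrangian $\mathcal L$ at $X$ and at the multipliers of the preceding subproblem. As in [1], the step is chosen by the Armijo rule for $\phi=f+c\max\{0,\max_ig_i\}$. We fix $c=3$ and try the unit step first, accepting it if
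$$\phi(X)-\phi(X+d)\ge\tfrac14d^THd. \tag{2}$$

The second-order condition of [1] asks that $d^T\nabla_{XX}\mathcal L\,d\ge\sigma\|d\|^2$ at the solution $X^*$, for all critical directions $d$ and all elements of the multiplier set $\mathcal M(X^*)$. We call the method *locally Q-superlinear* if every sequence started close enough to $\{X^*\}\times\mathcal M(X^*)$, with nonnegative multipliers, satisfies $\|X^{k+1}-X^*\|\le\eta_k\|X^k-X^*\|$ for some $\eta_k\to0$. Finite termination is included.

All our programs have variables $X=(x,t)$, with $t$ scalar, and the form
$$\begin{aligned}&\text{minimize}&&t+\tfrac12t^2+\tfrac12\|x\|^2+F(x)\\&\text{subject to}&&\epsilon\,b_a(x)\le t\ \ (a\in\mathcal I),\qquad t\ge0,\qquad x\ge0.\end{aligned}\tag{3}$$
Here $F$ is a cubic form, possibly zero, and the $b_a$ are polynomials with $b_a(0)=0$ and $\nabla b_a(0)=0$. We assume that $\|\nabla^2b_a(0)\|\le\beta$, where $\beta\ge1$ and $0<\epsilon\beta\le1/200$.

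At $X^*=0$, MFCQ holds along the vector of ones. The bounds on $x$ have zero multipliers, and the other multipliers fill the unit simplex. Each corresponding Hessian is within $\epsilon\beta$ of the identity. Hence $X^*$ is a strict local solution satisfying the assumptions of [1].

We write $X+d=(u,t^+)$, and $\mu,\mu'$ for the old and new multipliers of the constraints indexed by $\mathcal I$. We put $\ell_a=b_a(x)+\nabla b_a(x)^T(u-x)$. The vector of ones is $e$, the coordinate vectors are $e_i$, and $[\cdot]^+$ is the positive part.

**Lemma 1.1** *There is $\rho>0$ such that, if $\|X\|\le\rho$, $\mu\ge0$, and $\|\mu\|_1\le2$, the exact-Hessian step for (3) satisfies (2) and*
$$u=\Big[\nabla F(x)-\nabla^2F(x)u+\epsilon\sum_a\big(\mu_a\nabla^2b_a(x)(x-u)-\mu_a'\nabla b_a(x)\big)\Big]^+,\tag{4}$$
$$\|u\|\le4\epsilon\beta\|x\|,\qquad t^+=\epsilon\max_a[\ell_a]^+\le\epsilon\beta\|x\|^2,\qquad\|\mu'\|_1\le1+t^+\le\tfrac32.\tag{5}$$
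*If $\mu_a'>0$, then $\ell_a\ge0$. If $t^+>0$, then $\|\mu'\|_1=1+t^+$. When $F=0$, the same holds for $H=I$, with $\mu=0$ in (4).*

**Proof** For small $\rho$ the eigenvalues of $H$ lie in $[0.9,1.1]$, so (1) has a unique solution. Since $\nabla^2F(x)x=2\nabla F(x)$, stationarity in $x$ and complementarity for $u\ge0$ give (4). Stationarity in $t$ says that $\|\mu'\|_1$ and the multiplier of $t\ge0$ add up to $1+t^+$. This gives the formula for $t^+$ and the claims about $\mu'$.

For small $\rho$ we have $t^+\le1.1\epsilon\beta\|x\|(\|u\|+\|x\|/2)$ and
$$\|u\|\le(2.2\epsilon\beta+O(\rho))(\|x\|+\|u\|)+1.1\epsilon\beta(1+t^+)\|x\|,$$
which imply (5). Finally, $\phi(X)\ge0.45\|X\|^2$, $\phi(X+d)\le0.01\|X\|^2$, and $d^THd\le1.4\|X\|^2$, so (2) holds. □

The hypotheses of the lemma reproduce themselves, and the iterates converge at least linearly. For small $\rho$ the multipliers of (1) have sum at most 2. The elastic subproblem of [1] therefore gives the same steps, and its penalty update, with a safety factor at most 1, leaves $c=3$ unchanged. After the first step, $x\ge0$.

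## 2 Stack Machines and Their Linear Representation

A *stack machine* has a finite set $Q$ of states, $|Q|\ge4$, and finitely many stacks. Each stack holds an infinite binary sequence, written top first. Each state carries one of the following instructions, together with its successor states.

- *Push* a fixed word on a stack. If the word is empty, the instruction is *idle*.
- *Drop* a fixed word from a stack. If the content does not begin with that word, it becomes $0^\infty$ or $1^\infty$, according as it is lexicographically smaller or larger than the word.
- *Load* a stack with a fixed sequence.
- *Test* a top bit and go to one of two distinct states.
- *Halt*.

A *pop* is a test followed by dropping the bit found. A run may start in any state with any contents. It is *proper* if it never drops an absent word.

Let $\langle s\rangle=\sum_{i\ge1}2s_i3^{-i}$ be the point of the Cantor set with digits $s$. A *code* of $s$ is a positive multiple of $(1-\langle s\rangle,\langle s\rangle)$. A *tape* $w\in R^D$ consists of one pair of coordinates per stack. It is *balanced* if $w\ge0$ and each pair has sum greater than $e^Tw/D$.

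A push, a proper drop, or a load acts on $\langle s\rangle$ by an affine map, and hence on codes by a $2\times2$ matrix whose columns sum to 1. For such a state $q$, with successor $q'$, let $M_q$ apply this matrix to the relevant pair, and let $N_q=e_{q'}e^T\in R^{Q\times D}$. For a test of the pair $(\omega_0,\omega_1)$, with successors $q_0,q_1$, let $M_q=I$ and $N_qw=(\omega_0-\omega_1)(e_{q_0}-e_{q_1})$. For a halt, let $M_q=I$ and $N_q=0$.

In all cases $e^TM_q=e^T$ and $e^TN_q\ge0$, and $N_q$ has at least two zero rows. For $w\ge0$, at most one entry of $N_qw$ is positive, and $\|N_qw\|_\infty\le e^Tw$.

A *linear run* is a sequence $(q_k,w^k)$, with $w^k\ge0$, such that
$$w^{k+1}\text{ is a positive multiple of }[M_{q_k}w^k]^+,\qquad(N_{q_k}w^k)_{q_{k+1}}>0.$$

**Lemma 2.1** **a)** *The states of a linear run are those of a run of the machine.*
**b)** *A proper run, coded initially by a balanced tape, gives a linear run with balanced tapes, $M_{q_k}w^k\ge0$, and $(N_{q_k}w^k)_{q_{k+1}}\ge e^Tw^k/(3D)$. The initial pair of a stack need not be a code if that stack is loaded before it is used.*

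**Proof** a) Assign to a nonzero pair the sequence whose Cantor point is nearest to $\omega_1/(\omega_0+\omega_1)$, taking the lower one in a tie. Taking positive parts clips this ratio to $[0,1]$. A push maps $[0,1]$ affinely onto an interval, and maps the Cantor set onto its own intersection with that interval. Hence the assignment commutes with pushes and drops. It also respects loads and tests. A zero pair stays zero and is never tested, so its content is irrelevant.

b) Codes are mapped to codes, and pair sums are preserved. The entries of a code differ by at least a third of their sum. □

A set $\mathcal A$ of binary sequences is $\Sigma^1_1$ if, for some decidable relation $\mathcal R$, we have $s\in\mathcal A$ exactly when there is a sequence $\nu$ of natural numbers with $\mathcal R(s_1\ldots s_n;\nu_1,\ldots,\nu_n)$ for all $n$. Complements of such sets are $\Pi^1_1$; see [13].

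**Lemma 2.2** *Let $\mathcal A$ be $\Sigma^1_1$. There is a machine, depending on $s$ only through one instruction that loads $s$, with an idle state $q_*$ that some run visits infinitely often if and only if $s\in\mathcal A$. Runs from $q_*$ are proper. The state $q_*$ is entered only from an idle state, and each return to it takes $3i$ steps for some $i\ge2$.*

**Proof** From $q_*$, push a 1 on the first stack and count its leading ones, say $n$. Read the first $n$ blocks $1^{\nu_1}0\cdots1^{\nu_n}0$ of the second stack, and restore both stacks. Load $s$ on a third stack. Check $\mathcal R$ for all lengths up to $n$, and return to $q_*$ if the checks succeed; otherwise halt. All work stacks are loaded with $0^\infty$ before use.

If $n$ is infinite or the blocks do not exist, the run never returns. Thus infinitely many returns exhibit a witness $\nu$, and a witness gives infinitely many returns. The last assertion is arranged with idle instructions and a count modulo 3 in the states. □

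The next lemma is a form of Hooper's theorem, and its proof uses his idea of nested simulations [8]. We give a proof because we need a fixed number of states and a specific infinite run. Fix a recursively enumerable, undecidable set $S$, and a counter machine $\mathcal C$ that halts on input $N$ exactly when $N\in S$ [11].

**Lemma 2.3** *From $N$ one can compute a stack machine, with $|Q|$ and $D$ independent of $N$, that has no infinite run if $N\in S$. If $N\notin S$, the run from a state $q_{\rm in}$ is infinite and proper. This run begins with two idle instructions and then loads every stack with $1^\infty$.*

**Proof** Write $|A|$ for the number of leading ones on a stack $A$. Each counter of $\mathcal C$ is stored in this way. There are also a stack of return addresses and two further stacks, denoted $A,B$ in either order. We use two recursive procedures.

*Start$(A,B)$.* Push 0 on $B$. Push $1^N0$ on the input counter and 0 on the other counters. Call Step$(A,B,i_0)$, where $i_0$ is the first instruction of $\mathcal C$. Pop $B$, halting unless the bit is 0. Drop the words pushed on the counters, and return.

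*Step$(A,B,i)$.*

1. If $|A|=0$, return. Otherwise pop $A$.
2. If $i$ is a halting instruction, halt. Otherwise execute $i$, and let $i'$ be the next instruction.
3. Call Start$(B,A)$.
4. Push 1 on $B$ and call Step$(A,B,i')$. Pop $B$, halting unless the bit is 1.
5. Call Start$(B,A)$.
6. Undo line 2, push 1 on $A$, and return.

Addresses have a fixed length and record the parameters and the outcome of line 2. A return halts unless the address is one from which that procedure, with those parameters, is called. From $q_{\rm in}$ the machine performs the stated initial instructions, calls Start, and halts.

Say that a call is *new* if it is made during the run. By induction on its duration, a new call that returns restores all stacks. Call $|A|$ the *fuel* of Start$(A,B)$. A new Start simulates $\mathcal C$ from its initial configuration, one instruction per unit of fuel. The Starts invoked by this simulation have finite and smaller fuel. By induction, a new Start with finite fuel returns or halts, and it halts only if $\mathcal C$ does. This proves the claim for $N\notin S$.

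Now let the $T$th instruction executed by $\mathcal C$ be a halt, and suppose that some run is infinite. Every new Start then has fuel less than $T$ and returns. Every new Step also returns, since otherwise the nested calls in line 4 would raise $|B|$ to $T$ before line 3. The run must therefore resume and finish infinitely many of the calls recorded initially on the address stack.

Suppose that such a call of Step$(A,B,\cdot)$ finishes with $|B|=b$. It may return to line 4 of Step$(A,B,\cdot)$, which lowers $|B|$ by one, calls Start with fuel $b-1$, and raises $|A|$ by one. Otherwise it returns to Start$(A,B)$, which requires $b=0$. Hence $b\le T$, and Start$(A,B)$ is reached with $|A|$ raised by $b$.

That Start returns to line 3 or 5 of Step$(B,A,\cdot)$, which finishes with $|A|$ unchanged and $|B|\ge1$. The same argument now applies with the two stacks exchanged, and from here on each exchange increases $b$ by at least one. This contradicts $b\le T$. □

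In the remaining sections the variables are arranged in a cycle of blocks $x_j=(y_j,w_j)\in R^Q\times R^D$. A *label* is a pair $a=(j,q)$, and $y_a$ is entry $q$ of $y_j$. For a constant $\Gamma\ge1$, we define $T_qw=(\Gamma N_qw,\,M_qw)$.

## 3 Q-Superlinear Convergence of the Exact-Hessian SQP

**Theorem 3.1** *Let $\mathcal A$ be a $\Sigma^1_1$ set of binary sequences. There is a family of programs $\mathrm{NLP}(p)$, $p\in[0,1]$, of the form (3), such that exact-Hessian SQP is locally Q-superlinear on $\mathrm{NLP}(\langle s\rangle)$ if and only if $s\notin\mathcal A$. There is only one nonlinear constraint, of degree four, and the coefficients are affine functions of $p$ over the rationals.*

The idea is that the direction of a quadratically convergent sequence runs the machine of Lemma 2.2. Each visit to $q_*$ moves the multiplier across its segment and causes a slow step.

Take three blocks, indexed modulo 3, and let $v=(x_0,x_1,x_2)$ and $x=(v,z)$, with $z$ scalar. Set $\Gamma=4$ and $\epsilon=1/200$, and replace $\langle s\rangle$ by $p$ in the load matrix. Write $*$ for the label $(0,q_*)$, and $q_+$ for the successor of $q_*$. Let $\Sigma(v)$ be the sum of all coordinates of $v$ other than $y_{(1,q_+)}$ and those of $w_1$. Define
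$$G(v)=\sum_j\Big(\sum_qy_{(j,q)}\,x_{j+1}^TT_qw_j-(e^Tx_j)^3\Big),\qquad\Phi(v)=G(v)-\Lambda y_*^2\,\Sigma(v),$$
$$F(x)=\Phi(v)+z(2y_*^2-\|v\|^2)-4z^2y_*,\qquad b(x)=-\tfrac12z^2+\tfrac14\|v\|^4.$$
Here $\Lambda=3C_0+3$, and $C_0$ is an integer with $\|\nabla G(v)\|\le C_0\|v\|^2$ for all $p\in[0,1]$.

Let $\theta,\theta'$ be the old and new multipliers of the nonlinear constraint. Throughout this section $x\ge0$ is small. We call $x$ *marked* if $\|v\|^2<3y_*^2$. We call it *pure*, with label $a=(j,q)$, if $v$ vanishes outside $y_a$ and $w_j$.

**Lemma 3.2** **a)** *We have $\|u_v\|=O(\|x\|\|v\|)$. If $x$ is not marked, then $u_z\le2[\epsilon(\theta'-\theta)+O(\|x\|)]^+z$.*
**b)** *If $x$ is marked, then $u$ is pure.*
**c)** *If $x$ is pure with label $a=(j,q)$, then $u_v$ vanishes outside block $j+1$. In that block it equals $\lambda y_a[T_qw_j]^+$ for a scalar $\lambda=1+O(\|x\|)$, except possibly in coordinate $*$. That coordinate is at most $1+O(\|x\|)$ times the stated value, with equality if $z=0$.*

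**Proof** The rows of (4) can be written as
$$(1-\kappa_2)u_i=\big[(\nabla\Phi(v)-\nabla^2\Phi(v)u_v)_i+\kappa_1v_i+\delta_{i*}\kappa_3\big]^+,\tag{6}$$
$$(1-\epsilon\theta-8y_*)u_z=\big[2y_*^2-\|v\|^2+2v^Tu_v-4y_*u_*+\big(\epsilon(\theta'-\theta)+8(u_*-y_*)\big)z\big]^+,\tag{7}$$
where $\kappa_2=2z-\epsilon\theta\|v\|^2$ and
$$\kappa_1=-2(z-u_z)+\epsilon\big((3\theta-\theta')\|v\|^2-2\theta v^Tu_v\big),$$
$$\kappa_3=4(z-u_z)y_*-4zu_*-4z(z-2u_z).$$

a) By (5), $u_z\le(z+\|v\|)/50$, so $\kappa_3\le O(\|x\|\|v\|)$. Then (6) gives the bound on $u_v$, and (7) gives the bound on $u_z$. For every $x$, (7) also yields $u_z\le z/50+3y_*^2$. Consequently
$$\kappa_1\le7\|v\|^2,\qquad\kappa_3\le5zy_*-3z^2\le2.1\,y_*^2.\tag{8}$$

b) For a coordinate that occurs in $\Sigma$, the bracket in (6) is at most $(3C_0-\Lambda+2.1+O(\|x\|))y_*^2<0$.

c) In block $j$ we have $(\nabla\Phi)_i\le-3\|v\|^2$. By part a and (8), $u$ vanishes there. In particular $y_*u_*=0$.

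Outside block $j$, the Hessian of $y_*^2\Sigma$ therefore contributes only a term $O(\|v\|)u_*$ to row $*$. If this row lies outside block $j$, then $y_*=0$, so $\kappa_3\le0$, with equality when $z=0$.

In block $j+2$ we have $\nabla\Phi\le0$, and $\nabla^2G(v)$ does not couple this block to block $j+1$. Thus $\|u_{j+2}\|\le O(\|x\|)\|u_{j+2}\|$, and $u_{j+2}=0$.

In block $j+1$, the gradient of $G$ is $y_aT_qw_j$ and the diagonal block of $\nabla^2G(v)$ is zero. The term $-\Lambda y_*^2\nabla\Sigma$ is present only if $a=*$, and then it affects only zero rows of $T_{q_*}$. The claim follows from (6). □

**Proof of Theorem 3.1** Let $s\notin\mathcal A$. Suppose that a sequence has infinitely many marked iterates. By Lemma 3.2, all iterates after the first marked one are pure. Their label coordinates are positive, since otherwise $v$ would become zero and stay zero. They thus form a linear run that visits $q_*$ infinitely often, contrary to Lemmas 2.1 and 2.2.

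Hence the iterates are eventually unmarked, and Lemma 3.2a applies. If $z$ vanishes at such an iterate, it stays zero. If it never does, then $\theta_{k+1}-\theta_k\ge-O(\|x^k\|)$. The right side is summable and $\theta_k$ is bounded, so $\theta_k$ converges and $z^{k+1}=o(z^k)$. In both cases $\|v^{k+1}\|+t^{k+1}=O(\|x^k\|^2)$, so convergence is Q-superlinear.

Now let $s\in\mathcal A$. Take a run from $q_*$ that returns infinitely often. Start at an arbitrarily small pure point with label $*$, a balanced tape coding this run, $y_*=4e^Tw_0$, and $z=t=\theta=0$. For pure points $v^Tu_v=0$, so the linearized constraint function is
$$\ell=\tfrac12z^2-zu_z-\tfrac34\|v\|^4.$$

At step 0 we have $\ell<0$, so $\theta_1=t^1=0$. Since $y_*\ge2\|w_0\|$, (7) gives $z^1\ge\|v^0\|^2/2$, while $\|v^1\|=O(\|v^0\|^2)$. Hence $z^1\ge c_0\|X^1\|$ for a constant $c_0>0$.

At step 1 we have $\ell\ge(z^1)^2/3$, so $\theta_2\ge1+\epsilon(z^1)^2/3$. By (7),
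$$\|X^2\|\ge\epsilon z^1-\|v^1\|^2\ge\tfrac12\epsilon c_0\|X^1\|.\tag{9}$$

At step 2 we have $y_*=u_*=0$ and $\|x^2\|<z^1/2$. By (5), $\theta_3<\theta_2$, and (7) gives $u_z=0$. The coordinate $z$ then stays zero until the next visit to $q_*$.

By Lemmas 2.1b and 3.2c, the iterates follow the run. They reach $q_*$ in block 0 with $y_*=(4+o(1))e^Tw_0$, and the argument repeats. Thus (9) holds after every visit, and convergence is not Q-superlinear. □

**Corollary 3.3** **a)** *For one of these families, the set of $p\in[0,1]$ for which exact-Hessian SQP is locally Q-superlinear is not Borel.*
**b)** *For programs (3) with rational coefficients, local Q-superlinear convergence is $\Pi^1_1$-complete, even with the numbers of variables and constraints fixed.*

**Proof** a) The codes of trees with an infinite branch form a $\Sigma^1_1$ set that is not Borel [10, Section 27]. The map $s\mapsto\langle s\rangle$ is continuous.

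b) Let $E$ be a $\Sigma^1_1$-complete set of integers [13, Chapter 16]. Apply the theorem to $\{1^N0^\infty:N\in E\}$, noting that $\langle1^N0^\infty\rangle=1-3^{-N}$ is rational. Conversely, the property says that, for some rational radius, all real sequences satisfy an arithmetical condition. It is therefore $\Pi^1_1$. □

**Note** A criterion built from ranks, eigenvalues, polynomial inequalities quantified over multipliers and directions, and countably many limits defines a Borel set. No such criterion is both necessary and sufficient. Theorem 3.1 produces only isolated slow steps, however. In the next section every step is slow.

## 4 Linear versus Superlinear Convergence for Quadratic Data

We use the machine of Lemma 2.3 and four blocks, indexed modulo 4. Let $v=(x_0,\ldots,x_3)\in R^n$ and $x=(v,z)$. In (3), take $F=0$ and $b_a=\frac12x^TB_ax$, with one constraint for each label $a=(j,q)$.

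For even $j$, let $(M_a,N_a)=(M_q,N_q)$. For odd $j$, let $(M_a,N_a)=(I,e_qe^T)$. Put $T_aw=(\Gamma N_aw,M_aw)$, which has nonnegative entries for odd $j$. Define
$$\begin{aligned}x^TB_ax={}&\sum_id_a(i)v_i^2-(e^Tw_{j+1})^2+2g\,x_{j+2}^TT_aw_{j+1}\\&+2g\Gamma\,y_a\,e^Ty_{j+2}+Z(2z\,h_a^Tv+z^2).\end{aligned}\tag{10}$$
The vector $h_a$ vanishes on tape coordinates. The other weights are as follows.

| coordinate $i$ | $y_a$ | rest of block $j$ | block $j+1$ | block $j+2$ | block $j-1$ |
|---|---|---|---|---|---|
| $d_a(i)$ | $-1$ | $3K$ | $K$ | $\Lambda$ | $9K$ |
| $h_a(i)$, on labels | $2$ | $100$ | $1$ | $900$ | $300$ |

Here $K=2\cdot10^8n+n+1$ and $\Lambda=27K+g^2\tau^2$, where the integer $\tau$ bounds every $\|T_a\|$. The integers $\Gamma,g,Z,1/\epsilon$ are chosen large, in this order. All thresholds below can be computed from the machine. Constants in $O(\cdot)$ may depend on everything except $\epsilon$.

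A step is *live at* $a$ if $\mu'_a>0$, and *dead* if $\mu'=0$.

### 4.1 Outline of the Proof

**Step 1** A step can be live at $a$ only if $y_a$ dominates $x$.

**Step 2** If the multiplier falls sharply, the coordinate $z$ becomes dominant and the sequence terminates. Three kinds of steps remain possible.

**Step 3** Repeating a label forces superlinear convergence. If no label is repeated, the bounds $x\ge0$ erase all stray coordinates, and the iterates then simulate the machine exactly.

### 4.2 Proof of the Technical Results

For fixed multipliers, (4) is positively homogeneous in $(x,u)$, so we may normalize $x$.

**Lemma 4.1** *Let $0\ne x\ge0$ and $\ell_a\ge0$. Then $y_a>0$. With the normalization $y_a=1$,*
$$\|v-e_a\|_1\le10^{-4},\qquad Zz\le0.3,\qquad(B_ax)_a\le-0.4.$$
*For every label $p$ we have $h_p(a)\le h_p^Tv\le h_p(a)+0.1$, and $(B_px)_a\ge0$ if $p\ne a$.*

**Proof** The hypothesis gives $x^TB_ax\le2x^TB_au=O(\epsilon)\|x\|^2$. By the choice of $\Lambda$,
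$$x^TB_ax\ge-y_a^2+(K-n-1)(\|v\|^2-y_a^2)+2g\Gamma y_ae^Ty_{j+2}+4Zzy_a+Zz^2.$$
Hence $\|x\|^2\le3y_a^2$. For $y_a=1$, the nonnegative terms on the right add up to at most 1.1. Since $(B_ax)_a=-1+g\Gamma e^Ty_{j+2}+2Zz$, the three displayed bounds follow, as does the bound on $h_p^Tv$.

For $p\ne a$, row $a$ of $B_p$ can have negative entries only through $gT_p$. In that case its diagonal entry is $\Lambda\ge g\tau$, so $(B_px)_a\ge0$. □

In particular, such a step is live at no more than one label. From the third step on, while $x\ne0$, we therefore have $\mu=\theta e_p$ and $\mu'=\theta'e_a$, and
$$u=\epsilon\,[\theta B_p(x-u)-\theta'B_ax]^+.\tag{11}$$
When $\theta=0$ we choose $p\ne a$. Let $j$ be the block of $a$. A step with $\theta,\theta'>0$ is

- a *repeat* if $p=a$ and $\theta'>\theta$;
- an *advance* if $p$ lies in block $j-1$ and $\theta\le3\theta'$;
- a *jump* if $p$ is any other label and $\theta'\ge33\theta$.

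**Lemma 4.2** *If $x^k\ne0$ for all $k$, then eventually every step is a repeat, an advance, or a jump.*

**Proof** Consider a live step with $y_a=1$. Put $\xi=\theta B_px-\theta'B_ax$. Let $m=|\theta-\theta'|$ if $p=a$, and $m=\max\{\theta,\theta'\}$ otherwise. By (11), $u=\epsilon[\xi]^++O(\epsilon^2m)$, so $m>0$. Since $Zz\le0.3$, there is a constant $C$, independent of $Z$ and $\epsilon$, with $\|\xi_v\|\le Cm$ and $\|B_a\|\le CZ$.

We apply Lemma 4.1, using $(B_px)_z=Z(h_p^Tv+z)$. If $p=a$, then either $\xi_a\ge0.4m$ or $\xi_z\ge2Zm$. If $p\ne a$, then
$$\xi_z\ge Z(\theta h_p(a)-2.5\theta'),\qquad\xi_a\ge0.4\theta'.\tag{12}$$
Thus $\xi_z\ge m/6$ when $\theta\ge3\theta'$, and $\xi_a\ge0.13m$ otherwise. In all cases $u_a+u_z\ge\epsilon m/10$ and $\|u_v\|\le2C\epsilon m$. Therefore
$$u_a+u_z\ge c_1\|u\|,\qquad c_1=1/(20C+1).$$

Suppose that the next step is dead. Its result $u'$ satisfies $u'_z\ge\epsilon\theta'Zc_1\|u\|/2$ and $\|u'\|\le2\epsilon\theta'CZ\|u\|$. For large $Z$, this is incompatible with the bound $Zz\le0.3y_a$ required at a live step. So the following step is dead too. Two consecutive dead steps give $x=0$, which is excluded. Hence all steps are eventually live.

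When the next step is live, $u_z\le0.3\|u_v\|/Z$, and so $\xi_z\le m$ for large $Z$. If $p=a$, this forces $\theta'>\theta$. If $p\ne a$ and $Z\ge6$, it follows from (12) that $\theta h_p(a)\le3\theta'$. Finally, $h_p(a)=1$ if $p$ is in block $j-1$, and $h_p(a)\ge100$ for all other $p\ne a$. □

An advance is *clean* if $x_{j+1}=x_{j+2}=0$. Let $e_y$ be the block vector with ones on the labels and zeros on the tape.

**Lemma 4.3** **a)** *In a repeat, $u$ vanishes on all labels other than $a$.*
**b)** *In an advance, $u_{j+2}=0$ if $j$ is odd, and $u_{j+2}=u_{j-1}=0$ if $x_{j+1}=0$. Hence the fourth of four consecutive advances is clean.*
**c)** *In a clean advance, $u_v$ vanishes outside coordinate $a$ and block $j+1$, and*
$$u_{j+1}=\lambda[T_pw_j+\gamma e_y]^+,\qquad\lambda=\frac{\epsilon\theta g}{1+\epsilon\theta\Lambda},\tag{13}$$
*for a scalar $\gamma$. If $z=u_z=0$, then $\gamma=\Gamma y_p$.*

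**Proof** Normalize $y_a=1$.

a) The bracket in (11) is $-B_a((\theta'-\theta)x+\theta u)$. The label rows of $B_a$ are nonnegative, except row $a$ and possibly those of block $j+2$. In that block, $(B_ax)_i\ge g\Gamma(1-e^Tw_{j+1})\ge1/2$, whereas $\|u\|=O(\epsilon)(\theta'-\theta)$.

b) On blocks $j-1$ and $j+2$, the weights $d_a,h_a$ are at least three times $d_p,h_p$, and $\theta\le3\theta'$. The bracket in block $j+2$ is therefore at most $-\theta'gT_aw_{j+1}$. This is nonpositive if $j$ is odd or $x_{j+1}=0$.

In block $j-1$, the bracket is nonpositive outside row $p$. In row $p$ it is at most $\theta u_p$ if $x_{j+1}=0$, which forces $u_p=0$.

Among four consecutive advances, the first or second has $j$ odd. The next has $x_{j+1}=0$, and all later ones are clean.

c) The same comparison of weights removes the labels of block $j$ other than $a$. Let $\omega$ be the tape part of $u_j$. The rows of block $j+1$ give
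$$u_{j+1}=\lambda[T_p(w_j-\omega)+\gamma e_y]^+,$$
where $\gamma$ collects the terms in $y_p$, $z$, and $u_z$.

This vector differs from $\lambda[\gamma]^+e_y$ by $O(\epsilon)(\|w_j\|+\|\omega\|)$, and $T_p^Te_y=\Gamma N_p^Te\ge0$. Each tape row of block $j$ thus has bracket at most
$$\theta\big(-e^Tw_j+e^T\omega-g(T_p^Tu_{j+1})_i\big)\le\theta\big(-e^Tw_j+O(\epsilon)\|w_j\|+O(\|\omega\|)\big).$$
Hence $\|\omega\|\le O(\epsilon)\|\omega\|$, so $\omega=0$. □

### 4.3 The Undecidability Theorem

**Theorem 4.4** *From $N$ and a rational $\delta>0$ one can compute a program (3) with rational quadratic data and $\epsilon\beta\le\delta$, whose numbers of variables and constraints do not depend on $N$ or $\delta$, such that the following hold for exact-Hessian SQP.*
**a)** *If $N\in S$, the method is locally Q-superlinear.*
**b)** *If $N\notin S$, then $\|x^{k+1}\|\ge\epsilon\|x^k\|>0$ for all $k\ge4$, for an open set of primal-dual starting points whose closure meets $\{X^*\}\times\mathcal M(X^*)$.*

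*In particular, no algorithm decides which case holds.*

**Proof** a) If some $x^k$ is zero, the sequence terminates. Otherwise, discard the steps before Lemma 4.2 takes effect.

If a repeat occurs, all later steps are repeats by Lemma 4.3a. The multipliers $\theta_k$ then increase and are bounded, and $\|x^{k+1}\|=O(\theta_{k+1}-\theta_k)\|x^k\|$. Together with (5), this gives Q-superlinear convergence.

Suppose that no repeat occurs. A jump followed by at most three advances multiplies $\theta$ by at least $33/27$. Since $\theta$ is bounded, four consecutive advances occur. By Lemma 4.3, all later steps are clean advances.

At each such step the new tape is a positive multiple of $[M_pw_j]^+$. The next label is the strictly largest label coordinate in (13), so it is the strict maximizer of $N_pw_j$. The maximum is positive because $N_p$ has two zero rows. A label $p$ from an odd block only copies the tape. The labels and tapes in the even blocks therefore form an infinite linear run, contrary to Lemmas 2.1 and 2.3.

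b) Consider an iterate with $x\ge0$, normalized by $y_a=1$, that satisfies the following conditions.

- We have $\mu=\theta e_p$, with $p$ in block $j-1$ and $1\le\theta\le3/2$.
- We have $z=0$, $x_{j+1}=x_{j+2}=0$, and $\|x_{j-1}\|_1<\Gamma^{-3}$.
- The other labels of block $j$ are less than $1/\Gamma$, and $1/(3\Gamma)<e^Tw_j<4D/\Gamma$.
- The tape $w_j$, with whichever of $p,a$ lies in an even block, is a term of the linear run from $q_{\rm in}$ given by Lemma 2.1b.

We show that the next iterate satisfies them too. For large $\Gamma$, we have $x^TB_ax\le-1+9K\|v-e_a\|^2\le-1/2$, so $\ell_a>0$. By Lemmas 1.1 and 4.1, the step is live at $a$ with $1\le\theta'\le3/2$. It is thus a clean advance. The bracket in row $z$ is at most $Z(1.1\theta-2\theta')<0$, so $u_z=0$.

Now (13) holds with $0\le\gamma<\Gamma^{-2}$. The new tape is $\lambda M_pw_j$ and has sum $\lambda e^Tw_j$. The new principal label $y'$ satisfies
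$$\frac{\lambda}{9D}<\frac{\lambda\Gamma e^Tw_j}{3D}\le y'\le2\lambda\Gamma e^Tw_j.$$
The other new labels are less than $\lambda\Gamma^{-2}$. Also $u_a\le\epsilon\theta(K+2)$ and $\lambda\ge\epsilon\theta g/2$. All conditions are therefore reproduced if $\Gamma>9D$ and $g>18D(K+2)\Gamma^3$. Moreover, $y'\ge2\epsilon\ge\epsilon\|x\|$.

To start, take $a=(0,q_{\rm in})$, $\mu^0=e_p$ with $p$ in block 3, and $t^0=0$. Let $x^0$ be any small positive multiple of the vector with $y_a=1$, $w_0=e/(D\Gamma)$, and all other entries zero.

Along this sequence only one $\ell_a$ is nonnegative at each step, and it is positive. The subproblems are strictly convex and strictly feasible, so their solutions depend continuously on the data. For all nearby starting points, steps 0 to 4 therefore have the same live labels, with multipliers $1+t^+$. Step 4 is clean by Lemma 4.3b, and $z$ vanishes there because its bracket was strictly negative.

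The other conditions at step 4 are open. In particular, the tape need only be balanced, since the loads are still to come. The induction thus applies to an open set of starting points. □

## 5 The Convergence Factor for a Constant Matrix

We now use $H=I$ on programs (3) with $F=0$ and $b_a=\frac12x^TB_ax$, for arbitrary symmetric matrices $B_a$. The convergence factor $R$ is the supremum of $\limsup_k\|X^k\|^{1/k}$ over starting points near $X^*$. Put
$$r=\max\{[-\epsilon x^TB_ax]^+:\ a\in\mathcal I,\ x\ge0,\ \|x\|=1\}.$$
Then $\sigma=1-r$ is the best constant in the second-order condition. For rational data, $r$ is a computable algebraic number.

**Theorem 5.1** **a)** *For every such program, $r\le R\le\sqrt{r/2}$.*
**b)** *From $N$ and a rational $\eta>0$ one can compute such a program, with fixed numbers of variables and constraints and with $r>0$, for which $R=r$ if $N\in S$, and $R\ge r^{1/2+\eta}$ if $N\notin S$.*

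*Hence, for rational data with $r>0$, one can compute $L$ with $L\le\log(1/R)\le2L$, and no algorithm achieves a constant smaller than 2.*

**Proof** a) By (4), $u=[-\epsilon\sum_a\mu_a'B_ax]^+$. Thus, for $x\ge0$,
$$0\le\epsilon\sum_a\mu_a'\ell_a\le-\|u\|^2+\tfrac r2(1+t^+)\|x\|^2,\tag{14}$$
which gives the upper bound.

Suppose that $r>0$ is attained at $(a,\bar x)$. The optimality conditions give $[-\epsilon B_a\bar x]^+=r\bar x$. At $x=\alpha\bar x$, the subproblem is solved by $\mu'=\theta e_a$ and $u=\theta rx$, where $\theta=(1+\alpha^2r/2)/(1+\alpha^2r^2)\ge1$. This gives the lower bound.

b) Take the machine of Lemma 2.3 and $x=(x_0,x_1,x_2)$, indexed modulo 3. Let $\Gamma=30D$, and choose integers $\tau\ge\max_q\|T_q\|$ and $g>D\Gamma$. Put $\Lambda=g^2\tau^2$, $\beta=3\Lambda$, and $\epsilon=1/(200\beta)$. For $a=(j,q)$, define
$$x^TB_ax=-y_a^2+9(\|x\|^2-y_a^2)+\Lambda\|x_{j+1}\|^2-2g\,x_{j+1}^TT_qw_j.$$
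This form is at least $-y_a^2+8(\|x\|^2-y_a^2)$, with equality at $e_a$. Hence $r=\epsilon$.

Let $|x|_a^2=x^TB_ax+2y_a^2$. By (14), $|u|_a^2\le\epsilon\beta\|x\|^2\le|x|_a^2/200$. If a step from $x\ge0$ is live at $a$, then
$$|x|_a^2-2y_a^2\le2x^TB_au\le2|x|_a|u|_a\le|x|_a^2/7.$$
It follows that $\|x\|^2-y_a^2\le y_a^2/6$. So for $x\ne0$ the live label is unique and is the largest coordinate.

A dead step gives $u=0$. In a live step, the only nonzero parts of $u/(\epsilon\theta')$ are
$$y_a\ \text{ at }a,\qquad[gT_q^Tx_{j+1}-9w_j]^+\ \text{ on }w_j,\qquad[gT_qw_j-(\Lambda+9)x_{j+1}]^+\ \text{ in block }j+1.\tag{15}$$
The next live label therefore stays at $a$ or moves to block $j+1$. Call a step clean if $x_{j+1}=0$. The step after a move is clean.

Let $N\in S$, and consider a sequence that does not terminate. A clean step erases $w_j$. If the label then stays, the next step erases block $j+1$, so the label stays again and the following step is clean. Thus every move after the first comes from a clean step.

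After a move from a clean step, (15) shows that the tape sum is at least $y_a/\Gamma$. Since $g>D\Gamma$, the next step produces a tape coordinate larger than $u_a$, and the label must move again. Two moves would therefore start an infinite linear run, which is impossible. Hence the label is eventually constant, and $u_a=\epsilon\theta'y_a$ with $\theta'\le1+t^+$. This gives $R\le r$.

Let $N\notin S$. Suppose that $x$ consists of a label $y_a$, a balanced tape $w_j$ from the infinite run with $10e^Tw_j\le y_a\le\Gamma e^Tw_j$, and one coordinate in block $j-1$ of size at most $y_a/10$. Then $x^TB_ax\le-0.8y_a^2$, so the step is live at $a$. By (15),
$$\ell_a\ge0.4y_a^2-\tfrac32\epsilon(y_a^2+\Lambda\|w_j\|^2)>0,$$
and so $\theta'\ge1$.

By (15) and Lemma 2.1b, the next iterate has the same form, and its label is at least $\epsilon gy_a/(3D)$. Therefore
$$R\ge\frac{\epsilon g}{3D}=\frac{\sqrt r}{3D\tau\sqrt{600}}.$$
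For large $g$ this is at least $r^{1/2+\eta}$.

Finally, part a places $\log(1/R)$ between $\frac12\log(2/r)$ and $\log(1/r)$, which gives the factor 2. A factor $\kappa<2$ would decide $S$ by part b, with $1/2+\eta<1/\kappa$. □

## 6 Conclusions

The linear rate in [1] is attained on open sets of starting points, even with exact Hessians that are arbitrarily close to the identity. No algorithm recognizes the programs on which this happens, and no Borel condition on the data characterizes Q-superlinear convergence. For the identity matrix, on the class of Section 5, the second-order constant already estimates the logarithm of the convergence factor within the best ratio that any algorithm can guarantee.

Sufficient conditions for fast convergence, and modified methods such as that of [16], are unaffected. Our constructions rely on bounds with zero multipliers. We have not settled the same questions under strict complementarity or for quasi-Newton matrices.
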